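# A Three-State Super-Twisting Differentiator with the Least Worst-Case Error for Its Recovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the gain of the super-twisting differentiator shortens its transients and enlarges its error under measurement noise. This note determines how much of that tradeoff is unavoidable in continuous-time first-order differentiation, when the signal's second derivative is bounded by $L$ and the noise by $N$. Suppose that a causal differentiator, in the absence of noise, becomes exact again within the time $|v|/(\mu L)$ each time the derivative jumps by $v$. It is shown that its worst-case error is then at least $2\sqrt{(\mu+2)NL}$, whatever its structure and memory. For every $\mu>0$, this value is attained, for all $N$ at once, by a super-twisting differentiator with one additional state and explicit gains. No two-state observer of generalized super-twisting form does the same.

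## 1 Introduction

A differentiator used in a feedback loop should be insensitive to noise, and it should recover quickly from events, such as impacts, that change the derivative abruptly. Consider a signal $f$ with $|\ddot f|\le L$, measured with noise of unknown amplitude $N$. The super-twisting differentiator of Levant (1998) is exact for $N=0$ and has an error of order $\sqrt{NL}$ otherwise. This error has been studied quantitatively by Angulo et al. (2012), by Fomichev and Vysotskii (2022), who give sharp estimates for a super-twisting observer, and by Seeber (2023).

The last work is the starting point of this note. With $\lambda_2L$ denoting the gain of the discontinuous term, it shows that the worst-case error is at least $2\sqrt{(\lambda_2+1)NL}$. Under a gain condition, it also proves an upper bound that is larger by a factor in $(1,2]$. The noise-free convergence time is then $|\dot f(0)|/((\lambda_2-1)L)$ in the worst case, so $\lambda_2$ trades speed against accuracy.

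One might attribute this tradeoff to the particular algorithm. Seeber and Haimovich (2023) show that $2\sqrt{2NL}$ is the least worst-case error of any causal exact differentiator, and they attain it with instantaneous initial convergence. Aldana-López et al. (2025) obtain the same accuracy with a Lipschitz continuous output and a tunable initial convergence speed. Both designs operate on a stored interval of past measurements. Seeber and Haimovich (2026) extend the optimality theory to arbitrary order.

The convergence times in those works are counted from the instant at which the differentiator is switched on. The super-twisting differentiator guarantees more: being a time-invariant observer, it removes an error at the same rate whenever that error occurs. Two questions follow. What is the least worst-case error compatible with such a recovery rate? And can a simple system of differential equations achieve it?

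This note answers both. The value $2\sqrt{(\lambda_2+1)NL}$ is shown to be a lower bound for *every* causal differentiator that recovers from successive jumps of the derivative at that rate. Two-state observers of generalized super-twisting form cannot attain it for all $N$. The main contribution is a three-state differentiator that does, for every $\lambda_2>1$ and without knowledge of $N$. Its output is Lipschitz continuous, and its error comes arbitrarily close to $2\sqrt{2NL}$ as $\lambda_2\to1$.

Section 2 defines the recovery rate and the worst-case error. Section 3 states the lower bounds and, in Theorem 3.4, the matching upper bound, which is proven in Section 4. Section 5 gives an example and Section 6 concludes. The propositions and lemmata are proven in an appendix.

**Notation:** For real $z$, write $z^+=\max\{z,0\}$. The sign function is set-valued at zero, with $\operatorname{sign}(0)=[-1,1]$. Relations involving time derivatives hold almost everywhere.

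## 2 Recovery Rate and Worst-Case Error

Fix $L>0$. Let $\mathcal F_L$ be the set of differentiable functions $f:[0,\infty)\to\mathbb R$ whose derivative is Lipschitz continuous with constant $L$. Let $\mathcal E_N$ be the set of measurable functions $\eta$ with $|\eta(t)|\le N$ for all $t\ge 0$.

A *differentiator* assigns one or more outputs $y:[0,\infty)\to\mathbb R$ to each input $u$ in $\bigcup_{L',N\ge0}(\mathcal F_{L'}+\mathcal E_N)$. Several outputs are admitted so that uniqueness of solutions is never needed. A differentiator is *causal* if, for every $T$, the set of its outputs restricted to $[0,T]$ depends only on the input on $[0,T]$. Following Seeber and Haimovich (2023), its *worst-case error* after transients is

$$
M(N)=\sup_{B\ge0}\ \lim_{\tau\to\infty}\ \sup |y(t)-\dot f(t)| . \tag{1}
$$

The inner supremum runs over all $t\ge\tau$, all $f\in\mathcal F_L$ with $|f(0)|,|\dot f(0)|\le B$, all $\eta\in\mathcal E_N$, and all outputs for $u=f+\eta$.

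**Definition 2.1.** A differentiator has *recovery rate* $\mu>0$ if the following holds. Let

$$
u(t)=f(t)+\sum_{i=1}^p v_i\,(t-t_i)^+ \tag{2}
$$

with $f\in\mathcal F_L$, $f(0)=\dot f(0)=0$, $p\ge1$, $v_i\in\mathbb R$, $t_1>0$, and $t_{i+1}>t_i+|v_i|/(\mu L)$ for $i<p$. Then every output satisfies $y(t)=\dot u(t)$ for all $t>t_p+|v_p|/(\mu L)$.

Thus a jump of height $v$ in the derivative of a noise-free input must be absorbed within the time $|v|/(\mu L)$, provided that the earlier jumps were given their time as well. For example, the super-twisting differentiator

$$
\dot y_1=\lambda_1\sqrt L\,|u-y_1|^{1/2}\operatorname{sign}(u-y_1)+y_2,\qquad
\dot y_2=\lambda_2L\operatorname{sign}(u-y_1), \tag{3}
$$

with $y=y_2$, $y_1(0)=u(0)$ and $y_2(0)=0$, has recovery rate $\lambda_2-1$ if $\lambda_2>1$ and $\lambda_1\ge\sqrt{8\lambda_2}$. This follows by applying the reaching time of Seeber et al. (2018, Theorem 5) after each jump.

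## 3 Main Results

### 3.1 Lower bounds

The first result extends the lower bound of Seeber (2023, Proposition 3.1) from (3) to arbitrary differentiators. It is proven in Appendix A.1.

**Proposition 3.1.** *Every causal differentiator with recovery rate $\mu>0$ satisfies*

$$
M(N)\ge2\sqrt{(\mu+2)NL}\qquad\text{for every }N>0 . \tag{4}
$$

**Remark 3.2 (Initial convergence and recovery).** A causal differentiator with $M(N)=2\sqrt{2NL}$ for even one $N>0$ has no positive recovery rate. This applies to the optimal differentiators of Seeber and Haimovich (2023) and Aldana-López et al. (2025). They may reconverge after jumps, but not always within a time proportional to the jump height.

Next, consider observers of generalized super-twisting form,

$$
\dot y_1=\varphi_1(u-y_1)+y_2,\qquad \dot y_2=\varphi_2(u-y_1),\qquad y=y_2, \tag{5}
$$

with $y_1(0)=u(0)$ and $y_2(0)=0$. The functions $\varphi_1,\varphi_2$ are odd, nondecreasing and continuous, except that $\varphi_2$ may jump at zero. Solutions are taken in the sense of Filippov (1988) and are assumed to extend to all $t\ge0$. This form covers (3) and the uniform differentiator of Cruz-Zavala et al. (2011). The following is proven in Appendix A.2.

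**Proposition 3.3.** *If a differentiator of the form (5) has recovery rate $\mu>0$, then inequality (4) is strict for some $N>0$.*

The proof exhibits a conflict. If $\varphi_1$ is large, pulsed noise sustains too large an error. If $\varphi_1$ is small enough to prevent this, the observer overshoots, and the noise can build on the overshoot.

### 3.2 A differentiator attaining the bound

The conflict is resolved by a third state that remembers the recent size of the residual $u-y_1$. It keeps the correction of $y_1$ from fading while the residual returns to zero. The proposed differentiator is

$$
\begin{aligned}
\dot y_1&=\lambda_1\sqrt L\,\max\big\{|u-y_1|^{1/2},\tfrac38y_3\big\}\operatorname{sign}(u-y_1)+y_2, & y_1(0)&=u(0),\\
\dot y_2&=\lambda_2L\operatorname{sign}(u-y_1), & y_2(0)&=0,\\
\dot y_3&=\begin{cases}\lambda_3\sqrt L&\text{if }y_3<|u-y_1|^{1/2}\\ -\lambda_4\sqrt L&\text{if }y_3>|u-y_1|^{1/2},\end{cases} & y_3(0)&=0,
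\end{aligned}\tag{6}
$$

with output $y=y_2$. Adapting a differentiator to an online measure of the noise is also the idea of Seeber and Haimovich (2023). Here, a single envelope follower is used in place of the measurement history.

A solution of (6) is a locally absolutely continuous function satisfying it almost everywhere, where the sign takes the same value in the first two equations, and $\dot y_3\in[-\lambda_4\sqrt L,\lambda_3\sqrt L]$ when $y_3=|u-y_1|^{1/2}$. This includes all Filippov solutions. The set-valued right-hand side has compact convex values, is upper semicontinuous in the state and measurable in time, and grows at most linearly. Hence solutions exist and extend to all $t\ge0$ (Filippov, 1988, §7).

**Theorem 3.4.** *Let $L>0$ and $\lambda_2>1$. Choose $\alpha$ with*

$$
1<\alpha<\min\Big\{\frac{16}{15},\Big(\frac{\lambda_2+1}{\lambda_2-1}\Big)^2\Big\}, \tag{7}
$$

*put $k=\sqrt{2(\lambda_2+1)/\alpha}$, and let*

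$$
\lambda_1=k+\frac{2(\lambda_2-1)}{k},\qquad \lambda_3\ge\frac{4k}{3},\qquad \lambda_4=\frac{\lambda_2-1}{k}. \tag{8}
$$

*Then there is a constant $C$, depending only on $\lambda_2$ and $\alpha$, such that for all $N\ge0$, $f\in\mathcal F_L$ and $\eta\in\mathcal E_N$, every solution of (6) with $u=f+\eta$ satisfies*

$$
|y(t)-\dot f(t)|\le2\sqrt{(\lambda_2+1)NL}\qquad\text{for all }\ t\ge\frac{|\dot f(0)|}{(\lambda_2-1)L}+C\sqrt{\frac NL}. \tag{9}
$$

*Moreover, the differentiator (6) has recovery rate $\lambda_2-1$.*

Together with Proposition 3.1, this determines the tradeoff exactly.

**Corollary 3.5.** *For all $\mu,N>0$, the least worst-case error among causal differentiators with recovery rate $\mu$ is $2\sqrt{(\mu+2)NL}$. The differentiator (6)–(8) with $\lambda_2=\mu+1$ attains it for all $N$ simultaneously.*

**Remark 3.6 (Tuning).** Suppose that an error $c\sqrt{NL}$ with $c>2\sqrt2$ is acceptable. Then the best possible recovery rate is $c^2/4-2$, and it is obtained from (6) with $\lambda_2=c^2/4-1$. The choice of $\alpha$ and $\lambda_3$ within (7) and (8) affects neither the rate nor the worst-case error.

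## 4 Lyapunov-Like Function and Proof of the Bound

Throughout this section, (7) and (8) hold, and $N>0$ unless stated otherwise. Define

$$
a=(\lambda_2+1)L,\qquad \beta=\frac{\lambda_2-1}{\lambda_2+1}\in(0,1),\qquad \bar N=\frac Na,\qquad n=2\sqrt{\bar N},
$$

and introduce the scaled variables

$$
x_1=\frac{y_1-f}{a},\qquad x_2=\frac{y_2-\dot f}{a},\qquad x_3=\frac{k\sqrt L}{a}\,y_3,\qquad \nu=\frac\eta a .
$$

Then $|\nu|\le\bar N$, and the error bound in (9) reads $|x_2|\le n$.

Write the value of $\operatorname{sign}(u-y_1)$ as $2\ell-1$. Thus $\ell(t)\in[0,1]$, with $\ell=1$ if $x_1<\nu$ and $\ell=0$ if $x_1>\nu$. With

$$
r=\sqrt{2|x_1-\nu|/\alpha},\qquad g=(1+\alpha\beta)\max\{r,\tfrac38x_3\},
$$

equations (6) and (8) and the bound $|\ddot f|\le L$ give

$$
\dot x_1=x_2+(2\ell-1)g, \tag{10a}
$$

$$
(1+\beta)\ell-1\ \le\ \dot x_2\ \le\ (1+\beta)\ell-\beta, \tag{10b}
$$

$$
\dot x_3\ge\tfrac52\ \text{ if }x_3<r,\qquad \dot x_3=-\beta\ \text{ if }x_3>r,\qquad \dot x_3\ge-\beta\ \text{ always}. \tag{10c}
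$$

Here $\lambda_1/k=1+\alpha\beta$ and $k\lambda_3/(\lambda_2+1)\ge8/(3\alpha)>5/2$ were used. Note that $|\dot x_2|\le1$.

A *trajectory* is a solution $\mathbf x=(x_1,x_2,x_3)$ of (10) with $|\nu|\le\bar N$, $|x_1(0)|\le\bar N$ and $x_3(0)\ge0$. Replacing $(x_1,x_2,\nu,\ell)$ by $(-x_1,-x_2,-\nu,1-\ell)$ maps trajectories to trajectories. This is referred to as *symmetry*.

The following elementary fact is referred to as *comparison*: a continuous function that is initially nonpositive, and is nonincreasing on every interval on which it is positive, remains nonpositive. For instance, it gives $x_3\ge0$ for all times.

### 4.1 Lyapunov-like function

Define

$$
\Phi(\mathbf x)=\frac{x_2^2}{2}-x_1-\bar N,\qquad
\mathcal P=\big\{\mathbf x\in\mathbb R^2\times[0,\infty):\ \Phi(\mathbf x)>0,\ x_2>\tfrac25x_3\big\},
$$

and let $\mathcal P^-$ be the image of $\mathcal P$ under the symmetry.

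Up to scaling and the offset $\bar N$, the function $\Phi$ is the first piece of the Lyapunov function of Seeber (2023), taken at the limiting parameter value that is excluded there. It need not decrease everywhere along (10). It will be shown that a large error can only grow inside $\mathcal P\cup\mathcal P^-$, and that a trajectory entering these sets leaves them before the error has grown too much.

The distance of $x_1$ from the noise band is measured by

$$
\zeta=\sqrt{2(|x_1|-\bar N)^+/\alpha},\qquad\text{which satisfies}\qquad \zeta\le r\le\sqrt{\zeta^2+n^2}. \tag{11}
$$

### 4.2 Auxiliary lemmata

The three lemmata below are proven in Appendices A.3–A.5. The first shows that the third state dominates every overshoot.

**Lemma 4.1.** *Along every trajectory, $x_1(t)<-\bar N$ implies $x_2(t)<\frac25x_3(t)$.*

The second limits the duration and the effect of a visit to $\mathcal P$. It uses the constant

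$$
\kappa=1+\beta-\frac{1+\alpha\beta}{\sqrt\alpha}=(\sqrt\alpha-1)\Big(\frac1{\sqrt\alpha}-\beta\Big),
$$

which satisfies $0<\kappa<1/30$ by (7).

**Lemma 4.2.** *Consider a trajectory and times $t_0<t_1$.*

*(a) If $\mathbf x\in\mathcal P$ and $x_2\le X$ on $[t_0,t_1]$, then $\beta(t_1-t_0)\le(1+2/\kappa)X$.*

*(b) If $\mathbf x(t_0)\notin\mathcal P$ and $\mathbf x\in\mathcal P$ on $(t_0,t_1]$, then $x_2(t_1)+\beta(t_1-t_0)\le\frac7{10}x_3(t_0)$.*

The third shows that a shrinking bound on $x_2$ carries over to the other states.

**Lemma 4.3.** *Let $R(t)=\max\{R_0-\beta(t-t_0),R_1\}$ with $R_0\ge R_1>0$. Consider a trajectory with $|x_2(t_0)|<R_0$ and $\zeta(t_0),x_3(t_0)\le R_0$. Let $t_1\in(t_0,\infty]$ be the first time after $t_0$ at which $|x_2|=R$. Then, for all finite $t\in[t_0,t_1]$,*

$$
\zeta(t)\le R(t),\qquad x_3(t)\le\sqrt{R(t)^2+n^2}. \tag{12}
$$

*If $t_1<\infty$ and $x_2(t_1)=R(t_1)$, then $x_1(t_1)\le\bar N$.*

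### 4.3 Proof of Theorem 3.4

Consider a trajectory and let $v=\max\{|x_2(0)|,x_3(0)\}$.

*Step 1: the state becomes of order $n$ by the time $v/\beta$.* Apply Lemma 4.3 with $t_0=0$, $R_0=v+16n$ and $R_1=16n$. Suppose that $t_1<\infty$. By symmetry, assume $x_2(t_1)=R(t_1)=:\rho\ge16n$.

Since $|\dot x_2|\le1$ and $|\dot R|\le1$, one has $t_1\ge8n$. On $I=[t_1-n,t_1]$, these rate bounds and (12) give

$$
x_2\ge\rho-n,\qquad x_3\le\rho+2n .
$$

Hence $x_2>\frac25x_3$, and Lemma 4.1 yields $x_1\ge-\bar N$ on $I$.

At times in $I$ with $x_1\le3\bar N$, one has $r\le\sqrt2\,n\le\frac38(\rho+2n)$. Since $1+\alpha\beta<\frac{32}{15}$, it follows that $g\le\frac45(\rho+2n)$, and therefore

$$
\dot x_1\ge\rho-n-\tfrac45(\rho+2n)\ge\tfrac35n . \tag{13}
$$

So $x_1$ cannot move downwards within $[\bar N,3\bar N]$ during $I$. As $x_1(t_1)\le\bar N$ by Lemma 4.3, this gives $|x_1|\le\bar N$ on all of $I$. But then, by (13), $x_1$ increases by at least $\frac35n^2>2\bar N$ over $I$, a contradiction.

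Thus $t_1=\infty$, and (12) yields

$$
|x_2|\le16n,\qquad \zeta\le16n,\qquad x_3\le17n\qquad\text{for }t\ge v/\beta . \tag{14}
$$

*Step 2: the trajectory is soon outside $\mathcal P\cup\mathcal P^-$.* One has $x_2>0$ in $\mathcal P$ and $x_2<0$ in $\mathcal P^-$. A trajectory that stays in their union during a time interval therefore stays in one of them. By (14), Lemma 4.2(a) and symmetry, there is a time $t_0$ with

$$
v\le\beta t_0\le v+17(1+2/\kappa)n,\qquad \mathbf x(t_0)\notin\mathcal P\cup\mathcal P^- .
$$

*Step 3: the bound shrinks to $n$.* Apply Lemma 4.3 with this $t_0$, with $R_0=17n$, and with any $R_1\in(n,17n]$. Since $R>n$, (12) gives $x_3\le\sqrt2R$ up to time $t_1$.

Suppose that $t_1<\infty$ and, by symmetry, that $x_2(t_1)=R(t_1)$. At that time $x_1\le\bar N$, so

$$
\Phi\ge\tfrac12(R^2-n^2)>0,\qquad \tfrac25x_3\le\tfrac25\sqrt2\,R<x_2 .
$$

Hence $\mathbf x(t_1)\in\mathcal P$. Let $t_2\in[t_0,t_1)$ be the last time before $t_1$ at which $\mathbf x\notin\mathcal P$. Lemma 4.2(b) then yields

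$$
R(t_2)\le R(t_1)+\beta(t_1-t_2)\le\tfrac7{10}x_3(t_2)\le\tfrac7{10}\sqrt2\,R(t_2)<R(t_2),
$$

which is impossible. So $t_1=\infty$.

Letting $R_1\to n$ gives

$$
|x_2|\le n,\qquad \zeta\le n,\qquad x_3\le\sqrt2\,n \tag{15}
$$

for $t\ge t_0+16n/\beta$. As $33+34/\kappa\le36/\kappa$, this holds in particular for $t\ge(v+36n/\kappa)/\beta$. The initial values in (6) give $v/\beta=|\dot f(0)|/((\lambda_2-1)L)$. This proves (9) for $N>0$, with

$$
C=\frac{72}{\kappa\beta\sqrt{\lambda_2+1}} .
$$

*Step 4: the noise-free case and the recovery rate.* If $\eta=0$, then (15) applies with every $N>0$. Letting $N\to0$ shows that $x_1(0)=x_3(0)=0$ implies

$$
\mathbf x(t)=\mathbf 0\qquad\text{for }t\ge|x_2(0)|/\beta . \tag{16}
$$

This proves (9) for $N=0$.

Finally, consider an input (2), and form the errors with respect to $u$ itself on each interval between jumps. By (16), $\mathbf x=\mathbf 0$ before the first jump. If $\mathbf x=\mathbf 0$ just before the $i$-th jump, then $\mathbf x=(0,-v_i/a,0)$ just after it. By (16), $\mathbf x$ vanishes again after the time $|v_i|/(a\beta)=|v_i|/((\lambda_2-1)L)$. Induction over $i$ gives the recovery rate. ∎

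**Remark 4.4 (Arbitrary initial states).** The error bound in (9) is reached in finite time from any initial state with $y_3(0)\ge0$. Indeed, while $x_1>\bar N$ one has $\dot x_1\le x_2$ and $\dot x_2\le-\beta$, and symmetrically for $x_1<-\bar N$. Hence $|x_1|\le\bar N$ at some finite time, from which the proof applies.

## 5 Example

Take $L=1$, $N=0.01$ and $\lambda_2=1.1$, as in the simulation of Seeber (2023). All values below are evaluated from formulas.

That work uses (3) with $\lambda_1=4.1$ and proves the error bound $0.580$. Little can be gained there by a sharper analysis: the periodic noise in Step 2 of Appendix A.2 shows that this differentiator has

$$
M(N)\ge\frac{\lambda_1\sqrt{2NL}}{1+\beta}\approx0.553 .
$$

For (6), the choice $\alpha=1.05$ gives $k=2$ and the admissible gains

$$
\lambda_1=2.1,\qquad\lambda_2=1.1,\qquad\lambda_3=3,\qquad\lambda_4=0.05 .
$$

Both differentiators have recovery rate $0.1$, and both outputs have Lipschitz constant $1.1$. The worst-case error of (6) is exactly $2\sqrt{2.1\,NL}\approx0.290$. It exceeds the limit $2\sqrt{2NL}\approx0.283$, which applies to all causal exact differentiators, by less than $2.5\,\%$.

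## 6 Conclusion and Outlook

For first-order differentiation under bounded noise, the least worst-case error compatible with recovery rate $\mu$ was shown to be $2\sqrt{(\mu+2)NL}$. Generalized super-twisting observers with two states cannot attain this value for all $N$, whereas one additional state suffices.

The results concern continuous time, and the constant $C$ in the noise-dependent part of the convergence time is conservative. It remains open how to discretize (6) while preserving optimality, and whether finitely many states attain the corresponding tradeoff at higher differentiation orders.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

The proof uses the parabolic noise of Seeber and Haimovich (2023) and Seeber (2023), with part of its curvature supplied by small jumps of the slope.

Fix $\tau>0$, $\mu'\in(0,\mu)$ and $N'\in(0,N)$, and put $\theta=2\sqrt{N'/((\mu'+2)L)}$. Choose $h\in\mathcal F_{2L}$ and $t_1>\tau$ such that $h$ vanishes on $[0,\tau]$, is nonincreasing on $[\tau,t_1]$, and satisfies

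$$
h(t)=-N'+L(t-t_1)^2\qquad\text{for }t\ge t_1 .
$$

For an integer $p\ge1$, let $\delta=\theta/p$, $t_i=t_1+(i-1)\delta$, $T=t_1+\theta$, and

$$
j(t)=\mu'L\delta\sum_{i=1}^p(t-t_i)^+ .
$$

Each jump is allowed the recovery time $\mu'\delta/\mu<\delta$. So $h/2+j$ is an input of the form (2). Since $T=t_p+\delta$, every corresponding output satisfies

$$
y(T)=\tfrac12\dot h(T)+\mu'L\theta=(1+\mu')L\theta . \tag{17}
$$

Now let $f=-h/2\in\mathcal F_L$, and let $\eta=h+j$ on $[0,T]$ and $\eta=0$ afterwards. On $[t_1,T]$, the slope of $j$ lies between $0$ and $\mu'L(t-t_1+\delta)$. Hence

$$
-N'\le\eta\le-N'+\tfrac12(\mu'+2)L\theta^2+\mu'L\theta\delta=N'+\mu'L\theta\delta ,
$$

so $\eta\in\mathcal E_N$ for large $p$.

The input $f+\eta$ equals $h/2+j$ on $[0,T]$. By causality, (17) holds for it as well, and

$$
y(T)-\dot f(T)=(\mu'+2)L\theta=2\sqrt{(\mu'+2)N'L}.
$$

Since $f(0)=\dot f(0)=0$ and $T>\tau$ with $\tau$ arbitrary, this is a lower bound for $M(N)$. Letting $\mu'\to\mu$ and $N'\to N$ proves (4). ∎

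### A.2 Proof of Proposition 3.3

Put $a=(\mu+2)L$ and $\beta=\mu/(\mu+2)$. Suppose, to the contrary, that $M(N)\le2\sqrt{aN}$ for all $N>0$. The errors $\xi_1=y_1-f$, $\xi_2=y_2-\dot f$ and $e=y_1-u=\xi_1-\eta$ obey

$$
\dot\xi_1=\xi_2-\varphi_1(e),\qquad \dot\xi_2=-\varphi_2(e)-\ddot f .
$$

Solutions may be constructed by prescribing $\xi_1(0)$, $\xi_2(0)$, $\ddot f$ and $e$, with $e(0)=0$, and then *defining* $\eta=\xi_1-e$. While $e=0$, the term $\varphi_2(e)$ may take any value in $[-\varphi_2(0^+),\varphi_2(0^+)]$.

Adding a constant to $\xi_1$ shifts $\eta$ by that constant, so $\eta$ can be centered. Moreover, a solution may rest with $e=\xi_2=0$ for an arbitrarily long time. By (1), every solution that starts at rest or is periodic therefore satisfies

$$
\xi_2(t)^2\le2a\,(\sup\eta-\inf\eta). \tag{18}
$$

The extrema are taken over $[0,t]$ in the first case and over one period in the second.

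*Step 1: $\varphi_2=(\mu+1)L\operatorname{sign}$.* Let $E>0$ and $A=\varphi_2(E)+L$. Start at rest at the origin, and apply $e=-E$ and $\ddot f=-L$ for $t>0$. Then

$$
\xi_2=At,\qquad \eta=\tfrac12At^2+\varphi_1(E)t+E .
$$

Letting $t\to\infty$ in (18) gives $A\le a$. Hence $|\varphi_2|\le(\mu+1)L$.

Next, apply the input $u=Lt^2/2+\mu L(t-1)^+$. Causality and Definition 2.1, used with a jump of height zero at an arbitrarily early time, give $y_2=\dot u$ on $(0,1)$. There, $\dot e=-\varphi_1(e)$ with $e(0)=0$, so $e(1)=0$.

By Definition 2.1 and continuity, $y_2$ increases by $(\mu+1)L$ over $[1,2]$. This forces $\dot y_2=(\mu+1)L$ on that interval. As $e$ is continuous and $e(1)=0$, it follows that $\varphi_2(0^+)=(\mu+1)L$. Monotonicity of $\varphi_2$ completes the step.

*Step 2: $\varphi_1(E)\le(1+\beta)\sqrt{2aE}$ for all $E>0$.* This step uses pulsed noise like that in the simulation of Seeber (2023). With $\ddot f=-L$, alternate between

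- $e=0$ and $\dot\xi_2=a$, for the time $\beta\delta$;
- $e=E$ and $\dot\xi_2=-\beta a$, for the time $\delta$.

Then $\xi_2$ is periodic. Choose $\xi_2(0)$ such that its mean is $\varphi_1(E)/(1+\beta)$, which is also the mean of $\varphi_1(e)$. Then $\xi_1$ is periodic too, and $\sup\eta-\inf\eta=E+O(\delta)$. The claim follows from (18) as $\delta\to0$.

*Step 3: overshoot.* Fix $N>0$ and start at rest with $\xi_1=-N$. Apply $e=0$ and $\dot\xi_2=a$ until $\xi_1=N$. Then apply $\eta=N$ and $\ddot f=L$. The residual $e$ becomes positive, and

$$
\dot e=\xi_2-\varphi_1(e),\qquad \dot\xi_2=-a
$$

hold until $e$ returns to zero. This happens at a finite time $T$, with $\xi_2(T)\le0$.

Suppose that $\xi_2(T)=0$. By Step 2, the function $z(s)=\sqrt{2e(T-s)/a}$ satisfies $z(0)=0$ and

$$
z'\le1+\beta-s/z
$$

during the excursion. Hence $c=\sup z(s)/s$, taken over the excursion, is finite and positive. Then $z'\le1+\beta-1/c$, and integration gives $c+1/c\le1+\beta<2$, which is impossible.

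Thus $\xi_2(T)<0$. Continue with $e=0$ and $\dot\xi_2=-a$ until $\xi_1=-N$. At that time $\xi_2^2=\xi_2(T)^2+4aN>4aN$, although $|\eta|\le N$ throughout. This contradicts (18). ∎

### A.3 Proof of Lemma 4.1

Suppose that $x_1(t)<-\bar N$, and put $w=x_2(t)$. Since $|x_1(0)|\le\bar N$, there is a smallest $\bar s\in(0,t]$ with $x_1(t-\bar s)=-\bar N$. Let $z(s)=\zeta(t-s)$, so that $z>0$ on $[0,\bar s)$ and $z(\bar s)=0$.

For $s<\bar s$, at the time $t-s$ one has $\ell=1$, $r\ge z(s)$ and $x_2\ge w-s$. Hence (10a) gives

$$
\frac{\mathrm d}{\mathrm ds}\,\frac{\alpha z^2}{2}\ \ge\ (1+\alpha\beta)z+w-s . \tag{19}
$$

If $x_3(t)=0$, then $x_3<\zeta\le r$ shortly before $t$. By (10c), $x_3$ would then be negative there. So $x_3(t)>0$, which settles the case $w\le0$.

Now let $w>0$. The idea is that $\zeta$ must have been large earlier, and for long enough to be registered by $x_3$. Define

$$
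c=\sqrt{2w/\alpha},\qquad \underline z(s)=c\sqrt s+\beta s,\qquad s_*=\frac{16c^2}{9}=\frac{32w}{9\alpha}.
$$

Direct integration gives

$$
\int_0^s\big[(1+\alpha\beta)\underline z(\sigma)+w-\sigma\big]\,\mathrm d\sigma-\frac{\alpha\underline z(s)^2}{2}
=\frac{2-\alpha\beta}{3}\,c\,s^{3/2}-\frac{1-\beta}{2}\,s^2 . \tag{20}
$$

This is nonnegative for $s\le s_*$, because $2-\alpha\beta\ge2(1-\beta)$ and $\sqrt s\le 4c/3$.

One has $z(0)>0=\underline z(0)$. At a first point $s\le\min\{s_*,\bar s\}$ with $z(s)=\underline z(s)$, integrating (19) and using (20) would give $z(s)^2\ge z(0)^2+\underline z(s)^2$, a contradiction. Therefore $\bar s>s_*$ and, since $\alpha<16/15$,

$$
z(s_*)>z_*:=\underline z(s_*)=\frac{8w}{3\alpha}+\beta s_*>\tfrac52w+\beta s_* . \tag{21}
$$

Next, let $h_*=\frac25z_*$, and consider $h\in[0,h_*]$ with $s_*+h\le\bar s$. From $0<s_*-w\le\frac{23}9w\le\frac{46}{45}z_*$ one obtains

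$$
2(s_*-w)+h\le\tfrac{22}9z_*<\tfrac52z_* .
$$

Dropping the first term on the right of (19), integrating from $s_*$, and using $\alpha>1$ gives

$$
z(s_*+h)^2>z_*^2-h\big(2(s_*-w)+h\big)\ge z_*\big(z_*-\tfrac52h\big)\ge\big(z_*-\tfrac52h\big)^2 .
$$

In particular, $z$ does not vanish at these points, so $\bar s>s_*+h_*$.

Consequently, on the time interval $[t-s_*-h_*,\,t-s_*]$, the function $r$ lies above the ramp that rises from $0$ to $z_*$ with slope $5/2$. By (10c) and comparison, $x_3$ does not fall below this ramp, so $x_3(t-s_*)\ge z_*$. Finally, $\dot x_3\ge-\beta$ and (21) yield

$$
x_3(t)\ge z_*-\beta s_*>\tfrac52w . \qquad\blacksquare
$$

### A.4 Proof of Lemma 4.2

By Lemma 4.1,

$$
x_2\ge\tfrac25x_3\quad\text{implies}\quad\Phi\le\tfrac12x_2^2 . \tag{22}
$$

In $\mathcal P$ one has $x_2>0$, so (10a) and (10b) give

$$
\dot\Phi=x_2\dot x_2-\dot x_1\le-\ell g-(1-\ell)\big((1+\beta)x_2-g\big).
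$$

If $\ell<1$, then $x_1\ge\nu$, and $\Phi>0$ implies

$$
\tfrac\alpha2r^2=x_1-\nu\le x_1+\bar N<\tfrac12x_2^2 .
$$

Also, $\frac38x_3<\frac{15}{16}x_2<x_2/\sqrt\alpha$ in $\mathcal P$. Thus $g\le(1+\alpha\beta)x_2/\sqrt\alpha$ whenever $\ell<1$. Since $g\ge\frac38(1+\beta)x_3$ always, it follows that

$$
\dot\Phi\le-\tfrac38(1+\beta)\,\ell\,x_3-\kappa(1-\ell)\,x_2\qquad\text{in }\mathcal P . \tag{23}
$$

*(a)* By (22) and (23), the positive function $\sqrt{2\Phi}$ is at most $X$, and its derivative is at most $-\kappa(1-\ell)$. Hence $\int_{t_0}^{t_1}(1-\ell)\,\mathrm dt\le X/\kappa$. By (10b), $\dot x_2\ge\beta-2(1-\ell)$. Therefore

$$
X\ge x_2(t_1)-x_2(t_0)\ge\beta(t_1-t_0)-2X/\kappa .
$$

*(b)* Let $q=x_3(t_0)$. By (23), $\Phi$ is nonincreasing on $[t_0,t_1]$, so $\Phi(\mathbf x(t_0))>0$. As $\mathbf x(t_0)\notin\mathcal P$, continuity gives $x_2(t_0)=\frac25q$. Then (22) yields

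$$
0<\Phi(\mathbf x(t_0))\le\tfrac2{25}q^2 ,
$$

and in particular $q>0$.

Define $S(t)=(1+\beta)\int_{t_0}^t\ell\,\mathrm d\sigma$. By (10b),

$$
x_2(t)+\beta(t-t_0)\le\tfrac25q+S(t). \tag{24}
$$

On $[t_0,t_1]$, relations (10c) and (24) and the inequality $x_2\ge\frac25x_3$ give

$$
x_3\ge q-\beta(t-t_0)\ge\tfrac35q-S+\tfrac25x_3,\qquad\text{that is,}\qquad x_3\ge q-\tfrac53S .
$$

Substituting into (23) yields $\dot\Phi\le-\frac38\big(q-\frac53S\big)\dot S$, and hence

$$
0<\Phi\le\tfrac2{25}q^2-\tfrac38qS+\tfrac5{16}S^2\qquad\text{on }[t_0,t_1].
$$

For $S=\frac3{10}q$, the right-hand side equals $-\frac7{1600}q^2<0$. Since $S$ is continuous and starts at zero, $S(t_1)<\frac3{10}q$. The claim now follows from (24). ∎

### A.5 Proof of Lemma 4.3

Consider times in $[t_0,t_1]$, where $|x_2|\le R$. If $\zeta>R$, then $|x_1|>\bar N$, and (10a) and (11) give

$$
\alpha\zeta\dot\zeta=\frac{\mathrm d|x_1|}{\mathrm dt}\le|x_2|-(1+\alpha\beta)\zeta\le-\alpha\beta\zeta .
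$$

So $\dot\zeta\le-\beta\le\dot R$ at such times, and comparison yields $\zeta\le R$.

By (11), then, $r\le\sqrt{R^2+n^2}$. If $x_3$ exceeds this value, (10c) gives

$$
\dot x_3=-\beta\le\frac{\mathrm d}{\mathrm dt}\sqrt{R^2+n^2},
$$

and comparison proves (12).

Finally, suppose that $x_2(t_1)=R(t_1)$ and $x_1(t_1)>\bar N$. Then $\ell=0$ near $t_1$, so $\dot x_2\le-\beta\le\dot R$ there. Hence $x_2\ge R$ shortly before $t_1$, contradicting the definition of $t_1$. ∎
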